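\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newcommand{\K}{\mathcal K}
\newcommand{\T}{\mathcal T}
\allowdisplaybreaks

\begin{document}

\title{A concavity principle for partially hinged plates\\ and the optimal design against collisions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Berchio, Feo and Grimaldi asked how two materials should be distributed in a partially hinged plate, modeling a bridge deck, so that it does not hit given obstacles under the worst load. We solve their density problem for bounded loads. For every width and all obstacles with positive clearance, the optimal density is unique and takes only the two extreme values, and the light material fills a single interval of each longitudinal fibre. In an explicit range of widths which contains real decks, we find the design of least worst-case amplitude in closed form, for loads in $L^p$ with $2\le p\le\infty$. The proofs rest on a new concavity principle: a nonnegative load bends every longitudinal fibre into a concave curve, with a sharp lower bound on the curvature. When the materials differ in stiffness, we show that a central rhombus or hexagon is asymptotically optimal for narrow plates.
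\end{abstract}

\section{Introduction}

The deck of a footbridge or of a suspension bridge is often described by a Kirchhoff--Love plate $\Omega=(0,\pi)\times(-l,l)$, with Poisson ratio $\sigma\in(0,1)$, which is hinged at $x=0,\pi$ and free at $y=\pm l$, see \cite{FG,Ga}. Berchio, Feo and Grimaldi \cite{BFG} placed this plate between two obstacles, such as a covering or a second roadway, and asked how to keep it clear of them. The designer chooses the region $D$, of prescribed area, occupied by the heavier or the stiffer of two materials. The aim is to minimize the largest displacement that an admissible load can produce.

In \cite{BFG} an optimal $D$ is shown to exist within some compact classes of sets. For the density problem, an upper bound on the cost leads its authors to suggest that the heavy material should cover the short edges and the midline $y=0$, and the light material the long edges and the line $x=\pi/2$. These requirements compete with each other, since the lines in question cross. The shape of the optimal set, its uniqueness, and its existence without geometric restrictions remained open. The main difficulty is that the point of largest displacement depends on $D$, and no maximum principle is available to locate it.

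Our starting point is a substitute for that principle (Theorem \ref{concavity}). Let $u$ be the displacement due to a load $f\ge0$. Let $w$ solve $-\Delta w=f$, with Dirichlet conditions on the hinged edges and Neumann conditions on the free ones. Then, for every width,
\[
-u_{xx}\ge \tfrac12\,w ,
\]
and the constant $\frac12$ is the best possible. For the design problem we obtain the following.
\begin{itemize}
\item For every $l$ and all obstacles with positive clearance, exactly one density maximizes the size of the bounded loads that can be carried without collision, even if all mixtures of the two materials are allowed. It involves no mixing, and each fibre $y=\text{const}$ is heavy at its ends and light on at most one interval (Theorem \ref{general}).
\item If $l\le\sigma/5$ and the loads lie in the unit ball of $L^p$, $2\le p\le\infty$, the set of least worst-case amplitude is a sublevel set of an explicit function, whatever the two densities are. The worst loads are explicit too (Theorem \ref{narrow}). The values $\sigma=0.2$, $l=\pi/150$ used for bridges in \cite{BBGZ} lie in this range. Some bound on $l$ is necessary (Proposition \ref{wide}).
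\item If the materials differ in stiffness and the loads are measures, we find the optimal cost to leading order as $l\to0$, and a polygon which attains it (Theorem \ref{stiff}).
\end{itemize}
We do not treat $1<p<2$, nor the stiffness problem at a fixed width.

The closest earlier results on the Green function are due to Berchio and Falocchi. In \cite{BF1} they computed its Fourier expansion and proved that it is positive. In \cite{BF2} they determined the sign of its $x$-derivative on the lines $x=0,\pi/2,\pi$, which gives a Hopf lemma. Both positivity and the Hopf lemma follow at once from Theorem \ref{concavity}. We start from their expansion, but in place of their estimates we show that the Fourier coefficients of the curvature are completely monotone functions of the squared frequency. The curvature is then a positive superposition of heat kernels. This is the classical idea of subordination \cite{SSV}, and the representation of hyperbolic functions as Laplace transforms of theta functions is classical as well, see \cite{BPY}.

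Worst-case design problems for this plate were introduced in \cite{BBGZ}, with the gap between the long edges as cost, and were further studied in \cite{AG,Fa}. Optimal densities described by level sets are familiar from the composite membrane and plate problems \cite{CGIKO,BFFG}. There the level set is that of an unknown eigenfunction, and for membranes uniqueness can fail.

The paper is organized as follows. In Section \ref{sec2} we prove the concavity principle. Section \ref{sec3} recalls the optimization problem and solves it for densities, first for arbitrary plates and obstacles (Section \ref{sec31}) and then explicitly for narrow plates (Section \ref{sec32}). Section \ref{sec4} deals with stiffening.

\section{A concavity principle for partially hinged plates}\label{sec2}

Let $H^2_*(\Omega)$ be the space of functions in $H^2(\Omega)$ which vanish for $x=0$ and $x=\pi$. We set
\begin{equation}\label{dens}
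\begin{split}
e(u)&:=(\Delta u)^2+2(1-\sigma)(u_{xy}^2-u_{xx}u_{yy})\\
&\phantom{:}=(1-\sigma^2)u_{xx}^2+(u_{yy}+\sigma u_{xx})^2+2(1-\sigma)u_{xy}^2 .
\end{split}
\end{equation}
By \cite[Lemma 4.1]{FG}, $(\int_\Omega e(u))^{1/2}$ is a Hilbert norm on $H^2_*(\Omega)$, equivalent to the usual one. We write $X=(x,y)$ and $Z=(\xi,\eta)$ for points of $\overline\Omega$. The Green function $G(\cdot,Z)$ is the element of $H^2_*(\Omega)$ which represents $\delta_Z$. It is symmetric and continuous on $\overline\Omega\times\overline\Omega$, and a load $f\in(C^0(\overline\Omega))'$ produces the displacement $\int G(\cdot,Z)\,df(Z)$. We denote by $\mathcal N$ the Green function of $-\Delta$ in $\Omega$ with Dirichlet conditions for $x=0,\pi$ and Neumann conditions for $y=\pm l$.

\begin{thm}\label{concavity}
Let $l>0$ and $\sigma\in(0,1)$. For all $Z\in(0,\pi)\times[-l,l]$ and $y\in[-l,l]$,
\begin{equation}\label{conc}
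-\partial_x^2\,G((x,y),Z)\ \ge\ \tfrac12\,\mathcal N((x,y),Z)
\end{equation}
in the sense of distributions in $x\in(0,\pi)$. The constant $\frac12$ cannot be increased. Moreover, let $u$ be the displacement due to a nonnegative measure which is not concentrated on the hinged edges. Then there is a positive continuous function $c_0$ on $(0,\pi)$ such that $-u_{xx}(\cdot,y)\ge c_0$ for all $y\in[-l,l]$. In particular, $u(\cdot,y)$ is strictly concave and positive in $(0,\pi)$.
\end{thm}

To prove the theorem we first rewrite the Fourier coefficients of $G$, and then we study their sign as Laplace transforms.

\subsection{The Fourier coefficients}

We put $L=2l$ and use the variables $a=(y+l)/L$ and $b=(\eta+l)/L$ in $[0,1]$, with the abbreviations $a'=1-a$, $b'=1-b$ and $\delta=|a-b|$. For a function $F$ of $\lambda>0$ we write
\[
\K[F](x,\xi):=\frac2\pi\sum_{m=1}^\infty F(m^2L^2)\sin(mx)\sin(m\xi).
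\]
Separation of variables, see \cite[Section 3]{BF1}, gives the uniformly convergent expansion $G=L^3\K[g(a,b)]$. Here $g(a,b)=g(b,a)$ depends on $\lambda$ and is the Green function of
\begin{equation}\label{ode}
(\lambda-\partial_a^2)^2g=\delta_b\ \text{ in }(0,1),\qquad g_{aa}-\sigma\lambda g=g_{aaa}-(2-\sigma)\lambda g_a=0\ \text{ for }a=0,1 .
\end{equation}
When $b=1$ the equation is homogeneous, and the last condition at $a=1$ becomes $g_{aaa}-(2-\sigma)\lambda g_a=-1$.

We shall use the constants $\tau=1-\sigma$, $c=\frac1{\tau(4-\tau)}$ and $\varepsilon=c\tau^2$. They satisfy
\begin{equation}\label{const}
0<\varepsilon<\tfrac13<c,\qquad 4c\tau=1+\varepsilon,\qquad \frac{2c}{1-\varepsilon}=\frac1{1-\sigma^2}.
\end{equation}
With $k=\sqrt\lambda$, we define
\[
s=\frac k{\sinh k},\qquad T=k\coth k,\qquad N_a=\frac{\cosh ka}{k\sinh k},\qquad P_a=\frac{\sinh ka}{\sinh k},\qquad Q_a=a'P_a .
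\]
Subscripts on capital letters denote arguments, not derivatives. The addition formulas give
\begin{equation}\label{add}
\partial_aP_a=\lambda N_a=TP_a+sP_{a'},\qquad TN_a-sN_{a'}=P_a,\qquad P_aN_b+P_{a'}N_{b'}=N_{1-a-b}.
\end{equation}
The Dirichlet and Neumann Green functions of $\lambda-\partial_a^2$ on $(0,1)$ are
\begin{equation}\label{rn}
r=\tfrac12(N_{1-\delta}-N_{1-a-b}),\qquad n=r+N_{1-a-b}.
\end{equation}
Thus
\begin{equation}\label{series}
-\partial_x^2G=L\,\K[\lambda g],\qquad \mathcal N=L\,\K[n].
\end{equation}
Finally, we set
\begin{align*}
B_b&=2N_b+\tau Q_b,\\
\Pi&=P_aQ_b+Q_aP_b+P_{a'}Q_{b'}+Q_{a'}P_{b'}=(a'+b')P_aP_b+(a+b)P_{a'}P_{b'},\\
Y&=T(Q_aQ_b+Q_{a'}Q_{b'})-s(Q_aQ_{b'}+Q_{a'}Q_b),\\
V&=2N_{1-a-b}+\tau(P_aQ_b+P_{a'}Q_{b'}),\\
W&=2N_{1-a-b}+\tau\Pi+\tfrac{\tau^2}2Y,
\end{align*}
and, for any function $F$ of $b$,
\[
\T F(b):=\frac{F(b)+\varepsilon sF(b')}{1-\varepsilon^2s^2}=F(b)+\varepsilon sF(b')+(\varepsilon s)^2F(b)+\cdots .
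\]

\begin{prop}\label{formula}
For all $a,b\in[0,1]$ and $\lambda>0$,
\begin{align}
\lambda g(1,b)&=c\,\T B_b,\qquad \partial_b^2g(1,b)=c\,\T(2\sigma N_b+\tau Q_b),\label{edge}\\
\lambda g(a,b)&=\tfrac12r+\tfrac14Q_{1-\delta}-\tfrac14\Pi+c\,\T W,\label{lg}\\
g_{aa}(a,b)&=-\tfrac12r+\tfrac14Q_{1-\delta}-\tfrac14\Pi+c\,\T(W-\tau V).\label{gaa}
\end{align}
\end{prop}

\begin{proof}
Since $\partial_a^2Q_a=\lambda Q_a-2\lambda N_a$, the function $B_a$ solves the homogeneous equation in \eqref{ode}, and $\partial_a^2B_a=\lambda(2\sigma N_a+\tau Q_a)$. Hence
\[
(\partial_a^2-\sigma\lambda)B_a=\tau^2\lambda Q_a,\qquad(\partial_a^3-(2-\sigma)\lambda\partial_a)B_a=-\lambda(4\tau P_a+\tau^2\partial_aQ_a).
\]
The first expression vanishes at both ends. The second equals $-\lambda/c$ at $a=1$ and $-\varepsilon s\lambda/c$ at $a=0$. Therefore $c\lambda^{-1}(B_a+\varepsilon sB_{a'})/(1-\varepsilon^2s^2)$ satisfies the conditions which define $g(a,1)$. This proves \eqref{edge}. By reflection, $g(0,b)=g(1,b')$.

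Let now $0<b<1$; the endpoint cases follow by continuity. The function $v=\lambda g-g_{aa}$ solves $(\lambda-\partial_a^2)v=\delta_b$, and $v=\tau\lambda g$ at the ends. Hence, by \eqref{add} and \eqref{edge},
\begin{equation}\label{v}
v=r+\tau\lambda\big(P_a\,g(1,b)+P_{a'}\,g(0,b)\big)=r+c\tau\,\T V .
\end{equation}
The functions $-\partial_\lambda r$ and $-\partial_\lambda P_a$ vanish at the ends, and $\lambda-\partial_a^2$ maps them to $r$ and $P_a$. Solving $(\lambda-\partial_a^2)g=v$ we thus get
\begin{equation}\label{gH}
g(a,b)=-\partial_\lambda r+H_a\,g(1,b)+H_{a'}\,g(0,b),\qquad H_a:=P_a-\tau\lambda\partial_\lambda P_a .
\end{equation}
We have $2\lambda\partial_\lambda P_a=k\partial_kP_a=a\,\partial_aP_a-TP_a$, so \eqref{add} gives $H_a=P_a+\frac\tau2(TQ_a-sQ_{a'})$. Expanding the products and using the last two identities in \eqref{add}, we find $H_aB_b+H_{a'}B_{b'}=W$. Consequently $\lambda g=-\lambda\partial_\lambda r+c\,\T W$.

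It remains to compute $\lambda\partial_\lambda r$. By symmetry we may assume $a\ge b$. Then $r=\sinh(ka')\sinh(kb)/(k\sinh k)$, and
\[
-2\lambda\partial_\lambda r=r+Tr-a'\cosh(ka')P_b-b\cosh(kb)P_{a'} .
\]
By \eqref{add}, $\cosh(ka')P_b=Tr+P_aP_b$ and $\cosh(kb)P_{a'}=Tr+P_{a'}P_{b'}$. The sum of these two quantities is $P_{1-\delta}$. Since $a'+b=1-\delta$, we obtain
\[
-2\lambda\partial_\lambda r=r+\tfrac\delta2\big(P_{1-\delta}-P_aP_b-P_{a'}P_{b'}\big)-a'P_aP_b-bP_{a'}P_{b'}=r+\tfrac12Q_{1-\delta}-\tfrac12\Pi .
\]
This proves \eqref{lg}. Subtracting \eqref{v} gives \eqref{gaa}.
\end{proof}

\subsection{Complete monotonicity}

We write $F\succeq0$ if $F$ is completely monotone in $\lambda$, that is, $F(\lambda)=\int_{[0,\infty)}e^{-\lambda t}d\nu(t)$ for some measure $\nu\ge0$. We write $F_1\succeq F_2$ if $F_1-F_2\succeq0$. Completely monotone functions are nonnegative and nonincreasing, and their class is closed under sums, products and pointwise limits \cite[Chapter 1]{SSV}. The next lemma explains the role of this order.

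\begin{lem}\label{transfer}
If $F\succeq0$, then $\K[F](\cdot,\xi)$ is a nonnegative distribution for each $\xi\in(0,\pi)$. If in addition $0<\sum_mF(m^2L^2)<\infty$, then $\K[F]$ is continuous and positive in $(0,\pi)^2$, and
\begin{equation}\label{mid}
\K[F](\tfrac\pi2,\xi)\le\frac{2\sin\xi}\pi\sum_{m\text{ odd}}F(m^2L^2)\le\frac{2\sin\xi}{\pi L}\int_0^\infty F(k^2)\,dk .
\end{equation}
\end{lem}

\begin{proof}
Let $K_t(x,\xi)=\frac2\pi\sum_m e^{-m^2t}\sin(mx)\sin(m\xi)>0$ be the Dirichlet heat kernel of $(0,\pi)$, with $K_0(\cdot,\xi)=\delta_\xi$. By Fubini's theorem, $\K[F]=\int K_{L^2t}\,d\nu(t)$. This holds against test functions in general, and pointwise under the summability assumption. The claims on the sign follow. Jacobi's product formula \cite[\S21.3]{WW} gives
\[
K_t(\tfrac\pi2,\xi)=\frac2\pi e^{-t}\sin\xi\prod_{j\ge1}(1-e^{-8jt})(1-2e^{-8jt}\cos2\xi+e^{-16jt})\le\sin\xi\ K_t(\tfrac\pi2,\tfrac\pi2).
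\]
This yields the first inequality in \eqref{mid}. The second holds because $F$ is nonincreasing.
\end{proof}

\begin{lem}\label{basic}
For all $a,b\in[0,1]$ the following hold.
\begin{itemize}
\item[(i)] The functions $s$, $(1-s)/\lambda$, $N_a$, $P_a$, $Q_a$, $r$ and $\Pi$ are completely monotone. Moreover $N_{1-a-b}\succeq N_0=s/\lambda$.
\item[(ii)] $P_a+TQ_a\succeq-sQ_{\underline a}$, where $\underline a=\min\{a,a'\}$.
\item[(iii)] $P_a\preceq e^{-ka'}$ and $Q_aQ_b\preceq\frac1{4\lambda}$.
\end{itemize}
\end{lem}

\begin{proof}
(i) The function $s=\prod_{j\ge1}(1+\lambda/(j\pi)^2)^{-1}$ is the Laplace transform of a probability measure, and $(1-s)/\lambda$ is the transform of its tail. Next, $N_a$ is the transform of $t\mapsto\theta_t(a')$, where
\[
\theta_t(d)=1+2\sum_{j\ge1}\omega^{j^2}\cos(j\pi d)=\prod_{j\ge1}(1-\omega^{2j})\big(1+2\omega^{2j-1}\cos\pi d+\omega^{4j-2}\big),\qquad\omega=e^{-\pi^2t},
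\]
again by Jacobi's formula. Each factor is a positive increasing affine function of $\cos\pi d$. So $\theta_t$ is a positive, increasing and convex function of $\cos\pi d$. It follows that $\theta_t(d)$ and $-\partial_d\theta_t(d)/d$ are nonnegative and nonincreasing in $d\in(0,1]$. As $P_a=\partial_aN_a$ and $P_1=1$, this gives $N_a\succeq0$, $P_a\succeq0$ and
\begin{equation}\label{mono}
N_a\succeq N_b\quad(b\le a\le1),\qquad P_a/a'\succeq P_b/b'\quad(b\le a<1).
\end{equation}
Since $N_a$ is even in $a$ and $1-\delta\ge|1-a-b|$, the remaining claims follow from \eqref{rn}.

(ii) If $a\le\frac12$, then
\[
(T+s)P_a=\frac{k/2}{\sinh(k/2)}\cdot\frac{\sinh ka}{\sinh(k/2)}
\]
is the function $sP_{2a}$ evaluated at $\lambda/4$. Hence $TQ_a\succeq-sQ_a$. If $\frac12<a<1$, then \eqref{add} and \eqref{mono} give
\[
P_a+TQ_a+a'sP_{a'}=P_a+a'\partial_aP_a=(a')^2\,\partial_a(P_a/a')\succeq0 ,
\]
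and we conclude because $a'P_{a'}\preceq aP_{a'}=Q_{a'}$. The case $a=1$ is trivial.

(iii) For $d>0$, the function $e^{-kd}$ is the transform of $\frac d{2\sqrt\pi}t^{-3/2}e^{-d^2/4t}$. The maximum of this density, reached at $t=d^2/6$, equals $\frac{(6/e)^{3/2}}{2\sqrt\pi}d^{-2}<d^{-2}$. Thus $0\preceq e^{-kd}\preceq1/(d^2\lambda)$. The identity $e^{-ka'}=P_a+e^{-k}P_{a'}$ proves the first claim. The second is trivial if $a'b'=0$, and otherwise
\[
Q_aQ_b\preceq a'b'e^{-k(a'+b')}\preceq\frac{a'b'}{(a'+b')^2\lambda}\preceq\frac1{4\lambda}.\qedhere
\]
\end{proof}

Since $s\succeq0$, the operator $\T$ preserves the order $\succeq$.

\begin{proof}[Proof of Theorem \ref{concavity}]
With $F_a=P_a+TQ_a$ we can write
\[
\Pi+2Y=F_aQ_b+Q_aF_b+F_{a'}Q_{b'}+Q_{a'}F_{b'}-2s(Q_aQ_{b'}+Q_{a'}Q_b).
\]
Lemma \ref{basic}(ii) then gives
\begin{equation}\label{key}
\Pi+2Y\succeq-s\Sigma,\qquad\Sigma:=Q_{\underline a}(Q_b+Q_{b'})+Q_{\underline b}(Q_a+Q_{a'})+2Q_aQ_{b'}+2Q_{a'}Q_b .
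\end{equation}
The function $\Sigma$ is a sum of eight products of two $Q$'s. So Lemma \ref{basic}(iii) and (i) yield $s\Sigma\preceq2s/\lambda\preceq2N_{1-a-b}$. By \eqref{const}, and since $2c-\frac\varepsilon2\ge\frac32c$,
\[
cW=2cN_{1-a-b}+\tfrac14\Pi+\tfrac\varepsilon4(\Pi+2Y)\succeq\tfrac32c\,N_{1-a-b}+\tfrac14\Pi .
\]
We insert this in \eqref{lg}. Since $\T\Pi\succeq\Pi$, the negative term there is absorbed, and
\begin{equation}\label{lower}
\lambda g\ \succeq\ \tfrac12r+\tfrac32c\,\T N_{1-a-b}\ \succeq\ \tfrac12n\ \succeq\ \tfrac12N_0 .
\end{equation}
By \eqref{series} and Lemma \ref{transfer}, this proves \eqref{conc}. It also shows that $-\partial_x^2G\ge\frac L2\K[N_0](x,\xi)$, which is a positive continuous function in $(0,\pi)^2$. Integrating against the load we get the statement on $u$.

Finally, near an interior pole $G$ differs from $\frac1{8\pi}|X-Z|^2\log|X-Z|$ by a smooth function. Hence $-\partial_x^2G=-\frac1{4\pi}\log|X-Z|+O(1)$, while $\mathcal N=-\frac1{2\pi}\log|X-Z|+O(1)$. So the constant $\frac12$ is sharp.
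\end{proof}

\section{The optimal density to avoid collisions}\label{sec3}

We recall the problem posed in \cite[Section 3]{BFG}. Let $\psi_-<0<\psi_+$ be continuous obstacles on $\overline\Omega$. We call $\psi:=\min\{\psi_+,-\psi_-\}$ the \emph{clearance}, and we put $\gamma:=\min_{\overline\Omega}\psi$. We fix $0<\alpha<1<\beta$ and set
\[
\vartheta=\frac{1-\alpha}{\beta-\alpha},\qquad\mathcal D=\{D\subset\Omega\text{ measurable}:|D|=\vartheta|\Omega|\},\qquad\rho_D=\beta\chi_D+\alpha\chi_{\Omega\setminus D}.
\]
Sets which differ by a null set are identified. The weight $\rho_D$ acts either as a stiffness or as a density, through the energies
\[
\mathbb E_1(u)=\tfrac12\int_\Omega\rho_D\,e(u)-\langle f,u\rangle,\qquad\mathbb E_2(u)=\tfrac12\int_\Omega e(u)-\int_\Omega\rho_Dfu .
\]
The load $f$ ranges over the unit ball $\mathcal F$ of $L^p(\Omega)$ or, for $\mathbb E_1$, of $(C^0(\overline\Omega))'$. Let $u_{f,D}$ minimize the energy in $H^2_*(\Omega)$ under the constraint $\psi_-\le u\le\psi_+$. The problem is
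\begin{equation}\label{problem}
\mathcal A^\infty=\min_{D\in\mathcal D}\mathcal A^\infty_D,\qquad\mathcal A^\infty_D=\max_{f\in\mathcal F}\|u_{f,D}\|_\infty .
\end{equation}
Unlike in \cite{BFG}, no geometric condition is imposed on $D$. We denote by $v_{f,D}$ the unconstrained minimizer, and we set
\[
A_D:=\max_{f\in\mathcal F}\|v_{f,D}\|_\infty .
\]

\begin{lem}\label{reduction}
We have $\mathcal A_D^\infty\ge\min\{A_D,\gamma\}$, with equality if $A_D\le\gamma$ or if $\psi_\pm\equiv\pm\gamma$.
\end{lem}

\begin{proof}
If $\|v_{f,D}\|_\infty\le\gamma$, then $v_{f,D}$ satisfies the constraint, so it equals $u_{f,D}$. This settles the case $A_D\le\gamma$. If $A_D>\gamma$, we multiply a load which attains $A_D$ by $\gamma/A_D$, and we get $\mathcal A_D^\infty\ge\gamma$. The opposite inequality is clear when $\psi_\pm\equiv\pm\gamma$.
\end{proof}

Therefore, if $\inf_{\mathcal D}A_D<\gamma$, problem \eqref{problem} has the same value and the same minimizers as the problem of minimizing $A_D$. If $\inf_{\mathcal D}A_D\ge\gamma$ and $\psi_\pm\equiv\pm\gamma$, then every design collides and has cost $\gamma$. In the rest of this section we consider $\mathbb E_2$.

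\subsection{Arbitrary plates and obstacles}\label{sec31}

We take $p=\infty$, and we allow all the densities in
\[
\mathcal R=\Big\{\rho\in L^\infty(\Omega):\ \alpha\le\rho\le\beta,\ \int_\Omega\rho=|\Omega|\Big\}.
\]
For $\rho\in\mathcal R$ we put
\[
z_\rho(X)=\int_\Omega G(X,Z)\rho(Z)\,dZ,\qquad J(\rho)=\max_{\overline\Omega}\frac{z_\rho}{\psi}.
\]
The number $1/J(\rho)$ is exactly the size of the smallest load which causes a collision. Indeed, since $G\ge0$, the unconstrained displacement is bounded in absolute value by $\|f\|_\infty z_\rho$. So no contact occurs if $\|f\|_\infty<1/J(\rho)$, as in \cite[Proposition 2.1]{BFG}. On the other hand, one of the two loads $f\equiv\pm1/J(\rho)$ brings the plate into contact. For constant clearance, $J(\rho_D)=A_D/\gamma$. Hence the minimization of $J$ contains that of $A_D$, and it also takes the shape of the obstacles into account.

\begin{thm}\label{general}
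Let $l>0$, $\sigma\in(0,1)$ and $0<\alpha<1<\beta$, and let $\psi$ be positive and continuous on $\overline\Omega$.
\begin{itemize}
\item[(i)] $J$ has a unique minimizer $\rho^*$ in $\mathcal R$, and $\rho^*=\rho_{D^*}$ for an open set $D^*\in\mathcal D$. There is $C>0$ such that
\[
\|\rho-\rho^*\|_{L^1}^3\le C\,\big(J(\rho)-J(\rho^*)\big)\qquad\forall\rho\in\mathcal R .
\]
\item[(ii)] $D^*$ is the only set $D\in\mathcal D$ with the following property: there are $\kappa>0$ and a probability measure $\mu$, supported on the maximum points of $z_{\rho_D}/\psi$, such that
\begin{equation}\label{Phi}
D=\{\Phi<\kappa\},\qquad\Phi(Z):=\int\frac{G(X,Z)}{\psi(X)}\,d\mu(X).
\end{equation}
\item[(iii)] $D^*$ contains all points of $\Omega$ close enough to the hinged edges. The set $\Omega\setminus D^*$ meets each line $y=\text{const}$ in a compact interval, possibly empty.
\item[(iv)] Assume that $\psi(x,y)=\psi(\pi-x,y)\ge\psi(\frac\pi2,y)$, as is the case for flat obstacles. Then all maximum points of $z_{\rho^*}/\psi$ lie on the line $x=\frac\pi2$, and
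\begin{equation}\label{graph}
D^*=\big\{(x,y)\in\Omega:\ |x-\tfrac\pi2|>h(y)\big\}
\end{equation}
for a continuous function $h:[-l,l]\to[0,\frac\pi2)$. This function is real analytic in $\{h>0\}\cap(-l,l)$, and it is even if $\psi$ is even in $y$.
\end{itemize}
\end{thm}

\begin{proof}
The set $\mathcal R$ and the set of probability measures on $\overline\Omega$ are convex and weakly* compact. The map $(\rho,\mu)\mapsto\int(z_\rho/\psi)\,d\mu$ is affine and weakly* continuous in each variable, and its maximum over $\mu$ is $J(\rho)$. Hence $J$ attains its minimum $J^*>0$. By the minimax theorem \cite{Si}, there is a probability measure $\mu$ such that the function $\Phi$ in \eqref{Phi} satisfies
\[
J^*=\min_{\rho\in\mathcal R}\int_\Omega\rho\,\Phi .
\]
Since $J^*>0$, the measure $\mu$ is not concentrated on the hinged edges. By Theorem \ref{concavity}, $\Phi$ is strictly concave on every fibre. Thus a level set of $\Phi$ meets each fibre in at most two points, and so it has measure zero. We can therefore choose $\kappa>0$ such that $D^*:=\{\Phi<\kappa\}$ belongs to $\mathcal D$. Property (iii) follows from the continuity and the concavity of $\Phi$, which vanishes on the hinged edges.

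Put $\rho^*=\rho_{D^*}$. As in the bathtub principle \cite[Theorem 1.14]{LL}, for $\rho\in\mathcal R$ we have
\[
\int_\Omega(\rho-\rho^*)\Phi=\int_\Omega(\rho-\rho^*)(\Phi-\kappa)=\int_\Omega|\rho-\rho^*|\,|\Phi-\kappa| .
\]
It follows that $\int_\Omega\rho^*\Phi=J^*$ and, since $J(\rho)\ge\int_\Omega\rho\,\Phi$, that
\begin{equation}\label{gap}
J(\rho)-J^*\ge\int_\Omega|\rho-\rho^*|\,|\Phi-\kappa|\qquad\forall\rho\in\mathcal R .
\end{equation}
So every minimizer equals $\rho^*$. The set $\{\Phi\ge\kappa/2\}$ stays away from the hinged edges. By Theorem \ref{concavity}, $-\Phi_{xx}$ is bounded below there by a positive constant. Hence $|\{|\Phi-\kappa|<t\}|\le C_1\sqrt t$ for some $C_1$ and all $t>0$. The right-hand side of \eqref{gap} is then at least $t(\|\rho-\rho^*\|_{L^1}-\beta C_1\sqrt t)$. The choice $\sqrt t=\|\rho-\rho^*\|_{L^1}/(2\beta C_1)$ completes the proof of (i).

Since $\int(z_{\rho^*}/\psi)\,d\mu=\int_\Omega\rho^*\Phi=J(\rho^*)$, the measure $\mu$ is supported on the maximum points of $z_{\rho^*}/\psi$. Conversely, let $D$ have the property in (ii), with its own $\mu$ and $\Phi$. Then $J(\rho)\ge\int_\Omega\rho\,\Phi\ge\int_\Omega\rho_D\Phi=J(\rho_D)$ for all $\rho\in\mathcal R$, so $D=D^*$.

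By uniqueness, $\rho^*$ inherits each reflection symmetry of $\psi$. Under the assumption in (iv), $z_{\rho^*}(\cdot,y)$ is thus symmetric about $\frac\pi2$ and strictly concave. Hence $z_{\rho^*}/\psi$ can be maximal only for $x=\frac\pi2$, and $\mu$ is supported on this line. It follows that $\Phi$ is symmetric as well, and so it is strictly decreasing in $|x-\frac\pi2|$. This gives \eqref{graph} with a continuous $h$, where $h(y)=0$ if $\Phi(\frac\pi2,y)\le\kappa$. In $\Omega\setminus\{x=\frac\pi2\}$ the function $\Phi$ is biharmonic and $\Phi_x\ne0$. The analyticity of $h$ follows from the implicit function theorem.
\end{proof}

\subsection{The explicit solution for narrow plates}\label{sec32}

Let $M_\pm=(\frac\pi2,\pm l)$ be the midpoints of the free edges. For $p\in[2,\infty]$, let $q\in[1,2]$ be the conjugate exponent and put
\[
\Psi_q:=\tfrac12\big(G(\cdot,M_+)^q+G(\cdot,M_-)^q\big).
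\]
This function is explicit by \eqref{edge}. For instance,
\begin{equation}\label{Psi1}
\Psi_1=\frac2{\pi\tau}\sum_{m\text{ odd}}\frac{(2\cosh ml+\tau ml\sinh ml)\cosh my-\tau my\cosh ml\,\sinh my}{m^3\,[(3+\sigma)\sinh2ml-2\tau ml]}\,\sin\frac{m\pi}2\,\sin mx .
\end{equation}
By symmetry and Theorem \ref{concavity}, $\Psi_q$ is strictly decreasing in $|x-\frac\pi2|$. Hence its level sets are null, and there is $\kappa>0$ such that
\[
D_p:=\{\Psi_q<\kappa\}\in\mathcal D .
\]

\begin{thm}\label{narrow}
Let $0<l\le\sigma/5$, $2\le p\le\infty$ and $0<\alpha<1<\beta$.
\begin{itemize}
\item[(i)] $D_p$ is the unique minimizer of $A_D$ in $\mathcal D$, and
\[
A_{D_p}=\Big(\int_\Omega\rho_{D_p}^q\Psi_q\Big)^{1/q}.
\]
If $\gamma>A_{D_p}$, then $D_p$ is the unique solution of \eqref{problem}. Collisions with the obstacles $\psi_\pm\equiv\pm\gamma$ can be avoided if and only if $\gamma>A_{D_p}$.
\item[(ii)] The worst loads for $D_p$ are the multiples of unit norm of $(\rho_{D_p}G(\cdot,M_\pm))^{q-1}$. The amplitude $A_{D_p}$ is reached only at $M_\pm$.
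\item[(iii)] $D_p$ has the form \eqref{graph}, where $h$ is even, continuous, nondecreasing in $|y|$, and strictly increasing in $|y|$ where it is positive.
\item[(iv)] As $l\to0$ with the other parameters fixed, $\max|h-\frac\pi2(1-\vartheta)|\to0$. For $p=\infty$,
\[
A_{D_\infty}\to\frac{\pi^4}{384(1-\sigma^2)}\big[5\alpha+(1-\alpha)\vartheta(6-\vartheta^2)\big].
\]
\end{itemize}
\end{thm}

The proof relies on two pointwise inequalities for $G$, one across the plate and one along it. To derive them we introduce
\[
\varpi:=\frac{(1-\varepsilon)s}{1-\varepsilon s}\succeq0,\qquad E:=\frac{1-\varpi}\lambda=\frac{1-s}{\lambda(1-\varepsilon s)}\succeq0 .
\]
The function $(1-s)/\lambda$ decreases from the value $\frac16$. So, by \eqref{const},
\begin{equation}\label{varpi}
2c\,\T N_0=\frac1{1-\sigma^2}\,\frac\varpi\lambda=\frac1{1-\sigma^2}\Big(\frac1\lambda-E\Big),\qquad E\le\frac32\min\Big\{\frac16,\frac1\lambda\Big\}.
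\end{equation}
We also note that $\K[1/\lambda]=\Gamma/L^2$, where $\Gamma(x,\xi)=\frac1\pi\min\{x,\xi\}(\pi-\max\{x,\xi\})$ is the Dirichlet Green function of $-\partial_x^2$ on $(0,\pi)$.

The first inequality says that the central cross section lies below its chord, wherever the load is applied.

\begin{lem}\label{chord}
Let $l\le\sigma/5$, $|y|<l$ and $Z\in\Omega$. Then
\[
G((\tfrac\pi2,y),Z)<\frac{l+y}{2l}\,G(M_+,Z)+\frac{l-y}{2l}\,G(M_-,Z).
\]
\end{lem}

\begin{proof}
Since $V\preceq2N_{1-a-b}+\tau\Pi$ and $\tau<1$, we deduce from \eqref{key} that
\[
c(W-\tau V)\succeq2c\sigma N_0+\tfrac\varepsilon2Y\succeq2c\sigma N_0-\tfrac\varepsilon4(\Pi+s\Sigma).
\]
By \eqref{gaa} and \eqref{varpi} it follows that
\[
g_{aa}\succeq\frac\sigma{(1-\sigma^2)\lambda}-R,\qquad R:=\frac{\sigma E}{1-\sigma^2}+\frac r2+\frac\Pi4+\frac\varepsilon4\T(\Pi+s\Sigma)\succeq0 .
\]
Let $\zeta$ be affine on $[0,a]$ and on $[a,1]$, with $\zeta(0)=\zeta(1)=0$ and $\zeta(a)=2$. Then $\int_0^1\zeta=1$, and
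\begin{equation}\label{defect}
a\,g(1,b)+a'g(0,b)-g(a,b)=\frac{aa'}2\int_0^1\zeta(t)\,g_{aa}(t,b)\,dt\succeq\frac{aa'}2\Big(\frac\sigma{(1-\sigma^2)\lambda}-\Theta\Big),
\end{equation}
where $\Theta:=\int_0^1\zeta(t)R(t,b)\,dt\succeq0$.

We estimate the integral of $\Theta$ over $k\in(0,\infty)$ term by term.
\begin{itemize}
\item By \eqref{varpi}, $\int E\,dk\le3/\sqrt6$.
\item We have $\frac12\int_0^1\zeta(t)r(t,b)\,dt\le\int_0^1r(t,b)\,dt\le\min\{\frac18,\frac1\lambda\}$. The last function has integral $1/\sqrt2$.
\item Since $P_a\le e^{-ka'}$, we have $\int\Pi\,dk\le2$.
\item Since $Q_a\le aa'\le\frac14$, we have $\Sigma\le\frac12$. Moreover $\int s\,dk=\pi^2/4$.
\end{itemize}
Using also $s\le1$ and $\frac\varepsilon{1-\varepsilon}\le\frac12$, we get
\[
\int_0^\infty\Theta\,dk\le\frac3{\sqrt6}\frac\sigma{1-\sigma^2}+\frac1{\sqrt2}+\frac12+\frac18\Big(2+\frac{\pi^2}8\Big)\le\frac{\frac54\sigma+\frac{13}8(1-\sigma^2)}{1-\sigma^2}<\frac{1.9}{1-\sigma^2}.
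\]
We now apply $L^3\K[\,\cdot\,](\frac\pi2,\xi)$ to \eqref{defect}, using Lemma \ref{transfer} and $\Gamma(\frac\pi2,\xi)\ge\frac12\sin\xi$. The right-hand side in the statement exceeds the left-hand side by at least
\[
\frac{aa'L^2\sin\xi}{\pi(1-\sigma^2)}\Big(\frac{\pi\sigma}{4L}-1.9\Big).
\]
This is positive because $\frac{\pi\sigma}{4L}\ge\frac{5\pi}8>1.96$.
\end{proof}

The second inequality is a quantitative form of concavity.

\begin{lem}\label{square}
Let $l\le\sigma/5$, $(x,y)\in\overline\Omega$ with $x\ne\frac\pi2$, and $Z\in\Omega$. Then
\[
G((x,y),Z)^2+G((\pi-x,y),Z)^2<2\,G((\tfrac\pi2,y),Z)^2 .
\]
\end{lem}

\begin{proof}
By \eqref{lower} and \eqref{varpi}, $\lambda g\succeq\frac3{4(1-\sigma^2)}\frac\varpi\lambda$. Let $\nu\ge0$ be the measure whose transform is $\varpi$. Since $\Gamma(x,\xi)\ge\frac1\pi\sin x\sin\xi$, we have
\[
L^2\K[\varpi/\lambda](x,\xi)=\int\!\!\int_0^\pi K_{L^2t}(x,x_1)\,\Gamma(x_1,\xi)\,dx_1\,d\nu(t)\ge\frac{\varpi(L^2)}\pi\sin x\sin\xi .
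\]
As $L\le0.4$, \eqref{varpi} gives $\varpi(L^2)\ge1-L^2/4\ge0.96$. Hence
\begin{equation}\label{curv}
-\partial_x^2G\ge\frac{0.72}\pi\,\frac{\sin x\sin\xi}{L(1-\sigma^2)}.
\end{equation}
On the other hand, $N_b\le N_1\le\frac1\lambda+\frac13$, so $B_b\le\frac2\lambda+1$. By \eqref{edge} and \eqref{const}, we have $g(1,b)\succeq0$ and
\begin{equation}\label{gup}
(1-\sigma^2)\,g(1,b)\le\frac1{\lambda^2}+\frac1{2\lambda}.
\end{equation}
Lemma \ref{chord} and \eqref{mid} then give
\[
G((\tfrac\pi2,y),Z)\le\max_\pm G(M_\pm,Z)\le\Big(\frac{\pi^3}{48}+\frac{\pi L^2}8\Big)\frac{\sin\xi}{L(1-\sigma^2)}\le\frac{0.71\,\sin\xi}{L(1-\sigma^2)}.
\]
Together with \eqref{curv}, this shows that $\varphi(x):=G((x,y),Z)/G((\frac\pi2,y),Z)$ satisfies $-\varphi''\ge0.3\sin x$. Therefore $\varphi=0.3\sin x+0.7\varphi_1$, where $\varphi_1$ is concave, vanishes at $0$ and $\pi$, and equals $1$ at $\frac\pi2$.

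Let $x_\pm=\frac\pi2(1\pm t)$ with $0<t\le1$. By concavity, the two numbers $\varphi_1(x_\pm)$ lie in $[1-t,1+t]$, and their mean is at most $1$. Also $\sin x_\pm=\cos\frac{\pi t}2\le1-t^2$. So the half sum of the $\varphi(x_\pm)$ lies in $[0,1-0.3t^2]$, and their half difference is at most $0.7t$ in absolute value. We conclude that
\[
\tfrac12\big(\varphi(x_+)^2+\varphi(x_-)^2\big)\le(1-0.3t^2)^2+0.49t^2\le1-0.02t^2<1.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{narrow}]
By duality, $A_D^q=\max_{X\in\overline\Omega}\int_\Omega\rho_D^q\,G(X,\cdot)^q$. Taking the mean of the values at $M_+$ and $M_-$, we obtain
\begin{equation}\label{lowerA}
A_D^q\ge\int_\Omega\rho_D^q\Psi_q=\int_\Omega\rho_{D_p}^q\Psi_q+(\beta^q-\alpha^q)\int_{D\triangle D_p}|\Psi_q-\kappa|\qquad\forall D\in\mathcal D .
\end{equation}
Let $X=(x,y)\ne M_\pm$, and let $X_1,\dots,X_4$ be the points $(x,\pm y)$ and $(\pi-x,\pm y)$. For $Z\in\Omega$ we have
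\[
\frac14\sum_{i=1}^4G(X_i,Z)^q\le\frac12\sum_\pm G((\tfrac\pi2,\pm y),Z)^q\le\Psi_q(Z).
\]
The first inequality follows from Lemma \ref{square}, because $q\le2$. The second follows from Lemma \ref{chord} and the convexity of $t\mapsto t^q$. At least one of them is strict. Since $D_p$ is invariant under both reflections, we deduce that
\[
\int_\Omega\rho_{D_p}^qG(X,\cdot)^q<\int_\Omega\rho_{D_p}^q\Psi_q=\int_\Omega\rho_{D_p}^qG(M_\pm,\cdot)^q .
\]
With \eqref{lowerA} and Lemma \ref{reduction}, this proves (i). Statement (ii) follows from the equality case in H\"older's inequality.

By \eqref{edge}, $\partial_b^2g(1,b)\succeq2c\sigma N_0$. So each second difference of $b\mapsto g(1,b)$ dominates a positive multiple of $N_0$ in the order $\succeq$. By Lemma \ref{transfer}, the positive functions $G(\cdot,M_\pm)$ are strictly convex in $y$ for each $x\in(0,\pi)$. Thus $\Psi_q$ is even and strictly convex in $y$, hence strictly increasing in $|y|$. As it is strictly decreasing in $|x-\frac\pi2|$, (iii) follows.

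Finally, \eqref{edge} shows that $(1-\sigma^2)\lambda^2g(1,b)\to1$ as $\lambda\to0$, uniformly in $b$. By \eqref{gup} and dominated convergence, $L(1-\sigma^2)G(\cdot,M_\pm)-U_0$ tends to zero uniformly, where
\[
U_0(x)=\frac2\pi\sum_{m=1}^\infty\frac{\sin\frac{m\pi}2\,\sin mx}{m^4}=\frac{d(3\pi^2-4d^2)}{48},\qquad d=\min\{x,\pi-x\}.
\]
Since $U_0$ is strictly increasing in $d$, the oscillation of $h$ tends to zero. The mean of $h$ is $\frac\pi2(1-\vartheta)$ by the area constraint. For $p=\infty$ we get $(1-\sigma^2)A_{D_\infty}\to\alpha\int_0^\pi U_0+2(\beta-\alpha)\int_0^{\vartheta\pi/2}U_0$, which is the value in (iv).
\end{proof}

By Theorem \ref{general}(ii) with $\mu=\frac12(\delta_{M_+}+\delta_{M_-})$, the same set $D_\infty$ is optimal for $J$ whenever $l\le\sigma/5$ and the clearance attains its minimum at both $M_\pm$. If $h(0)>0$, then $h\in C^1([-l,l])$, because the series for $G(\cdot,M_\pm)$ converges in $C^1(\overline\Omega)$ by \eqref{edge}. In this case $D_p$ is the union of two Lipschitz domains. It is then also the optimal set in the class of Lipschitz trusses of \cite{BBGZ,BFG}, provided the cone parameter is small.

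We can now decide between the suggestions of \cite{BFG}. The short edges are always heavy, and so are the ends of the long edges. For $l\le\sigma/5$ there are two regimes. If the light material is so scarce that $\kappa>\Psi_q(\frac\pi2,0)$, it forms two separate caps around $M_\pm$, and the whole midline is heavy. If $\kappa<\Psi_q(\frac\pi2,0)$, it covers the whole line $x=\frac\pi2$. By (iv), the second regime holds for given materials as soon as $l$ is small. Thus:
\begin{center}
\emph{in a narrow deck the light material should fill an hourglass across the midspan,\\ thinnest on the midline and widest on the free edges.}
\end{center}

We close this section by showing that the width cannot be arbitrary in Theorem \ref{narrow}.

\begin{prop}\label{wide}
Let $p=\infty$. There is $\beta_0=\beta_0(\sigma)$ such that, if $\beta>\beta_0$, then $D_\infty$ does not minimize $A_D$ when $l$ is large enough.
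\end{prop}

\begin{proof}
All constants in this proof depend only on $\sigma$. We have $\int_0^1r\,db\le1/\lambda$. By the proof of Proposition \ref{formula}, this gives $\int_0^1(-\partial_\lambda r)\,db\le\lambda^{-2}$ and $0\le H_a\le2$. Moreover $\int_0^1B_b\,db\le3/\lambda$. So \eqref{edge} and \eqref{gH} yield $\int_0^1g\,db\le C\lambda^{-2}$, and the displacement $z_1$ of the homogeneous plate is bounded by a constant $C_2$ independent of $l$. By Theorem \ref{general} with $\psi\equiv1$, we get $\min_{\mathcal D}A_D\le C_2$.

Let $l\ge1$ and $t=l-|y|$. The numerator in \eqref{Psi1} equals
\[
2\cosh ml\cosh my+\tau m\,(t\sinh ml\cosh my+|y|\sinh mt).
\]
So the fraction in \eqref{Psi1} lies between two positive multiples of $m^{-3}(1+mt)e^{-mt}$. Since $|\sin mx|\le m\sin x$, there is $t_0$ such that $\Psi_1$ lies between two positive multiples of $(1+t)e^{-t}\sin x$ for $t\ge t_0$.

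Suppose that $D_\infty$ does not contain $S=(0,\pi)\times(-1,1)$ along a sequence $l\to\infty$. Then $\kappa\le Cle^{-l}$. So the points of $D_\infty$ with $\sqrt l\le|y|\le l-t_0$ satisfy $\sin x\le Cle^{-\sqrt l}$. This gives $|D_\infty|=o(l)$, against the area constraint. Hence $S\subset D_\infty$ for large $l$.

By \eqref{lower}, $\lambda g\ge\frac12n\ge e^{-k\delta}/(4k)$. The load $\chi_S\sin x$ therefore displaces the centre of the plate by at least $\frac\beta4\int_{-1}^1e^{-|\eta|}d\eta>\frac\beta4$. The claim follows with $\beta_0=4C_2$.
\end{proof}

\section{The optimal stiffening of narrow plates}\label{sec4}

We now consider $\mathbb E_1$, with loads in the unit ball of $(C^0(\overline\Omega))'$. Let $G_D$ be the Green function of the form $\int_\Omega\rho_D\,e(u)$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{ray}
A_D=\max_{X,Z}|G_D(X,Z)|=\max_XG_D(X,X)=\max_{u\in H^2_*(\Omega)\setminus\{0\}}\frac{\|u\|_\infty^2}{\int_\Omega\rho_D\,e(u)}.
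\end{equation}
With $d(x)=\min\{x,\pi-x\}$ we define
\[
w^*=\min\big\{\beta,\max\{\alpha,d/\kappa\}\big\},\qquad I^*=\frac14\int_0^\pi\frac{d^2}{w^*}\,dx,
\]
where $\kappa>0$ is now chosen so that $\int_0^\pi w^*=\pi$. For a beam with a fixed central load, this profile is given by the classical criterion of constant curvature, see \cite{PT}. Averages over cross sections also govern the optimal design of cylindrically bent plates in \cite{HRS}. Here the load is free to move and $D$ is an arbitrary planar set. We put
\[
S_l:=\Big\{(x,y)\in\Omega:\ |y|<l\,\frac{w^*(x)-\alpha}{\beta-\alpha}\Big\}\in\mathcal D .
\]
This set is a rhombus or a hexagon centred at $(\frac\pi2,0)$, at positive distance from the short edges.

\begin{thm}\label{stiff}
For the energy $\mathbb E_1$ we have
\[
\lim_{l\to0}2l(1-\sigma^2)\inf_{D\in\mathcal D}A_D=\lim_{l\to0}2l(1-\sigma^2)A_{S_l}=I^* .
\]
If the sets $D(l)\in\mathcal D$ satisfy $2l(1-\sigma^2)A_{D(l)}\to I^*$, then the averages $w_l(x)=\frac1{2l}\int_{-l}^l\rho_{D(l)}\,dy$ converge weakly* to $w^*$ in $L^\infty(0,\pi)$.
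\end{thm}

We first check that the midspan is the most flexible point of the beam with stiffness $w^*$.

\begin{lem}\label{beam}
The function $I(x)=\int_0^\pi\Gamma(x,\xi)^2w^*(\xi)^{-1}d\xi$ satisfies $I(x)\le I(\frac\pi2)=I^*$.
\end{lem}

\begin{proof}
By symmetry we may take $0<x<\frac\pi2$. Put $I_1=\int_0^x\xi^2/w^*$, $I_2=\int_x^\pi(\pi-\xi)^2/w^*$ and $\omega=x/w^*(x)$. Then $\pi^2I=(\pi-x)^2I_1+x^2I_2$. Since $d/w^*$ is a nondecreasing function of $d$,
\[
I_1\le\frac{\omega x^2}2,\qquad I_2-I_1=\int_x^{\pi-x}\frac{(\pi-\xi)^2}{w^*}\,d\xi\ge\omega\int_x^{\pi-x}(\pi-\xi)\,d\xi=\frac{\omega\pi(\pi-2x)}2 .
\]
Therefore $\frac{\pi^2}2I'(x)=xI_2-(\pi-x)I_1\ge(\pi-2x)(\frac{\omega\pi x}2-I_1)>0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{stiff}]
We begin with the lower bound. Take any sets $D(l)\in\mathcal D$, and a sequence $l\to0$ along which $w_l$ converges weakly* to some $w$. Then $\alpha\le w\le\beta$ and $\int_0^\pi w=\pi$. For a nonzero $\varphi\in C_c^\infty(0,\pi)$, let $U=\int_0^\pi\Gamma(\cdot,\xi)\varphi(\xi)\,d\xi$ and $u=U(x)+\frac\sigma2y^2\varphi(x)$. By \eqref{dens}, $e(u)=(1-\sigma^2)\varphi^2+O(l^2)$. Also $u(\frac\pi2,0)=\frac12\int_0^\pi d(x)\varphi(x)\,dx$. Hence \eqref{ray} gives
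\[
\liminf2l(1-\sigma^2)A_{D(l)}\ge\frac{\big(\int_0^\pi d(x)\varphi(x)\,dx\big)^2}{4\int_0^\pi w\varphi^2\,dx}.
\]
As $\varphi\to d/w$ in $L^2$, the right-hand side tends to $\frac14\int_0^\pi d^2/w$. For each $x$, the number $w^*(x)$ is the only minimizer of $t\mapsto d(x)^2/t+\kappa^2t$ in $[\alpha,\beta]$. Since $w$ and $w^*$ have the same integral, $\frac14\int_0^\pi d^2/w\ge I^*$, with equality only if $w=w^*$. This proves the lower bound and the last assertion.

For the upper bound, let $u_l$ attain the maximum in \eqref{ray} for $D=S_l$, normalized by $\int_\Omega\rho_{S_l}e(u_l)=2l(1-\sigma^2)$. Then $\|u_l\|_\infty^2=2l(1-\sigma^2)A_{S_l}$. On $\Omega_1=(0,\pi)\times(-1,1)$ we set $\tilde u_l(x,y)=u_l(x,ly)$. The weight $\tilde\rho(x,y)=\rho_{S_l}(x,ly)$ does not depend on $l$, and its average over $y$ is $w^*$. By \eqref{dens},
\[
\frac12\int_{\Omega_1}\tilde\rho\,(\partial_x^2\tilde u_l)^2\le1,\qquad\|\partial_x\partial_y\tilde u_l\|_{L^2}=O(l),\qquad\|\partial_y^2\tilde u_l\|_{L^2}=O(l^2).
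\]
So every sequence $l\to0$ has a subsequence along which $\tilde u_l$ converges weakly in $H^2_*(\Omega_1)$, hence uniformly, to some $U$. We have $U_{xy}=0$ and $U(0,y)=0$, so $U$ depends only on $x$. By lower semicontinuity, $\int_0^\pi w^*(U'')^2\le1$. Since $U=-\int_0^\pi\Gamma(\cdot,\xi)U''(\xi)\,d\xi$, the Cauchy--Schwarz inequality and Lemma \ref{beam} give $U^2\le I\le I^*$. Thus $\limsup2l(1-\sigma^2)A_{S_l}\le I^*$.
\end{proof}

The two strategies proposed in \cite{BFG} therefore call for opposite designs:
\begin{center}
\emph{heavy material belongs at the supports, and stiff material at the midspan.}
\end{center}

\end{document}
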